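\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{definition*}{Definition}
\DeclareMathOperator{\conv}{conv}

\title{The Best Noise Tolerance of the \\ Successive Nonnegative Projection Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The successive nonnegative projection algorithm (SNPA) solves near-separable nonnegative matrix factorization using a strongly convex function $f$ chosen by the user. In this paper, we determine how robust SNPA can be made by the best choice of $f$, even if that choice depends on the unknown basis matrix $W$. Let $\kappa$ be the conic condition number of $W$. If the condition number of $f$ is below a small multiple of $\kappa^2$, then SNPA can fail under arbitrarily small noise. If it may exceed a large multiple of $\kappa^2$, then the worst-case relative noise level up to which SNPA finds a nearly pure column for each column of $W$ is $\Theta(\kappa^{-3/2})$. We also construct a fixed $3$-by-$35$ matrix on which SNPA fails under arbitrarily small noise for every norm and every preconditioner.
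\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) writes a nonnegative matrix approximately as a product $WH$ of two nonnegative matrices. Arora et al.~\cite{AGKM} showed that the problem is tractable, even with noise, when the columns of $W$ appear among the data points. In hyperspectral imaging, this means that every material fills at least one pixel.

\subsection{Near-Separable NMF}

The input is a matrix $\tilde M = WH+N$, where $H$ is nonnegative and contains the $r$-by-$r$ identity matrix, and the columns of the noise $N$ have norm at most $\epsilon$. The task is to select, for each column of $W$, a column of $\tilde M$ that is an almost pure copy of it.

Let $K(W)$ be the largest norm of a column of $W$. Let $\alpha(W)$ be the smallest distance from a column of $W$ to the convex hull of the other columns and the origin. The condition $\alpha(W)>0$ is necessary for recovery. It is also sufficient for methods based on linear programming~\cite{AGKM,GL}. The much cheaper successive projection algorithm (SPA)~\cite{GV} needs $W$ to have full column rank.

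\subsection{Successive Nonnegative Projection Algorithm}

Gillis~\cite{G} introduced SNPA to remove this rank condition. For a polytope $C$ containing the origin, define the \emph{score}
\[
\Phi_C(x)=\min_{c\in C} f(x-c).
\]
SNPA performs $r$ steps. At each step, $C$ is the convex hull of the origin and the columns extracted so far, and a column of $\tilde M$ with the largest score is extracted. A tie goes to the column with the largest value of $f$, and any remaining tie is broken arbitrarily.

The function $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. The analysis in~\cite{G} uses a parameter $\beta_f(W)$, which measures how well the residuals of the columns of $W$ stay separated during the projections.

\begin{theorem}[\cite{G}, Section 3.5]\label{thG}
Let $\beta=\beta_f(W)>0$ and $K=K(W)$. If $\epsilon\le\mathcal O(\beta^4/K^3)$, then SNPA recovers the columns of $W$ up to error $\mathcal O(\epsilon K^2/\beta^2)$. The constants depend only on $L/\mu$.
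\end{theorem}

The same paper gives a matrix with $\alpha(W)>0$ and $\beta_f(W)=0$ for $f=\|\cdot\|_2^2$. It observes that another function could make $\beta_f(W)$ positive, and leaves the best choice of $f$ open \cite[Remark~1 and Section~3.7]{G}. Its bounds are best when $L=\mu$.

SNPA has since been extended to sparse~\cite{NVCG} and linear-quadratic~\cite{KGD} mixtures. Barbarino and Gillis~\cite{BG} proved that the error bounds of SPA and of two preconditioned variants are tight, and left the case of SNPA open. We know of no earlier lower bound for SNPA that holds for all choices of $f$.

\subsection{Contribution and Outline of the Paper}

Let $\kappa_+(W)$ be $K(W)$ divided by the smallest distance from a column of $W$ to the cone generated by the others. Let $\epsilon^*(\kappa,\chi)$ be the relative noise level up to which SNPA finds nearly pure columns, for the worst $W$ with $\kappa_+(W)\le\kappa$ and the best $f$ with $L/\mu\le\chi$. Precise definitions are in Section~\ref{sec:def}. Our main result is the following.

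\begin{theorem}\label{main}
Let $\kappa\ge4\cdot10^5$ and $1\le\chi<\infty$.
\begin{enumerate}
\item[(i)] If $\chi\le10^{-7}\kappa^2$, then $\epsilon^*(\kappa,\chi)=0$.
\item[(ii)] If $\chi\ge2\cdot10^4\kappa^2$, then $\frac1{500}\,\kappa^{-3/2}\le\epsilon^*(\kappa,\chi)\le650\,\kappa^{-3/2}$.
\end{enumerate}
\end{theorem}

So a function that protects SNPA in the worst case has to be badly conditioned. Beyond $\chi\approx\kappa^2$ nothing more is gained, and SNPA stays a factor $\sqrt\kappa$ below the level $1/\kappa$ that exhaustive search tolerates. The theorem is proved in three parts.

\begin{itemize}
\item Section~\ref{sec:zero} proves (i) with a $3$-by-$8$ matrix. It also shows that, even with no bound on $L/\mu$, a good function may have to be asymmetric and must depend on $W$. If we only assume $\alpha(W)>0$, there may be no good function at all.
\item Section~\ref{sec:upper} constructs a function that tolerates noise of order $\kappa^{-3/2}$. For this function, the projections leave the columns of $W$ not yet extracted unchanged, so $\beta_f(W)>0$.
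\item Section~\ref{sec:lower} proves that the exponent $3/2$ cannot be improved.
\end{itemize}

\subsection{Notations}

We write $\|\cdot\|$ for the $\ell_2$ norm, $w_j$ for the $j$th column of $W$, and $W_{-j}$ for $W$ without that column. We let $\|N\|_{1,2}$ be the largest norm of a column of $N$, and $\Delta=\{h\ge0:\sum_jh(j)\le1\}$.

\section{Noise Tolerance of SNPA}\label{sec:def}

\subsection{Assumptions and Definitions}

We use the model of~\cite{G}, in which $W$ need not be nonnegative. All our counterexamples have nonnegative versions; see Remarks~\ref{rem:nonneg} and~\ref{rem:purity}.

\begin{assumption}\label{ass}
We have $\tilde M=WH+N$ with $W\in\mathbb R^{m\times r}$ and $\|N\|_{1,2}\le\epsilon$. The columns of $H$ belong to $\Delta$ and include the columns of $I_r$.
\end{assumption}

A function $f:\mathbb R^m\to\mathbb R$ is \emph{admissible} if it is convex, $f(0)=0$, and $f(x)>0$ for $x\ne0$. The class $\mathcal F_\chi$ consists of the admissible functions that are $\mu$-strongly convex with an $L$-Lipschitz gradient, for some $L/\mu\le\chi$. They satisfy $\frac\mu2\|x\|^2\le f(x)\le\frac L2\|x\|^2$.

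We define
\[
\alpha_+(W)=\min_j\min_{x\ge0}\|w_j-W_{-j}x\|,\qquad \kappa_+(W)=\frac{K(W)}{\alpha_+(W)}.
\]
We have $\alpha_+(W)\le\alpha(W)$. Under the usual normalization, where $W\ge0$ has columns summing to one, $\alpha_+(W)>0$ if and only if $\alpha(W)>0$. By separation, $\alpha_+(W)\ge a>0$ if and only if there are vectors $v_j$ with
\begin{equation}\label{sep}
v_j^Tw_j=1,\qquad v_j^Tw_i\le0\ \ (i\ne j),\qquad \|v_j\|\le1/a .
\end{equation}

\begin{definition*}[Noise Tolerance]
SNPA \emph{identifies} $W$ if, however the remaining ties are broken, for each $j$ it extracts a column $k$ with $H(j,k)>\frac12$. Let $\epsilon^*(W,f)$ be the supremum of the $\epsilon$ such that SNPA identifies $W$ for all $H$ and $N$ satisfying Assumption~\ref{ass}, and $0$ if there is no such $\epsilon$. Finally,
\[
\epsilon^*(\kappa,\chi)=\inf_{W:\ \kappa_+(W)\le\kappa}\ \ \sup_{f\in\mathcal F_\chi}\ \frac{\epsilon^*(W,f)}{K(W)},
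\]
where $W$ ranges over matrices of all sizes.
\end{definition*}

Purity of the extracted columns is what the one-step analyses in~\cite{GV,G,BG} establish.

For comparison, a standard argument shows that exhaustive search identifies $W$ at a noise level of order $\alpha_+(W)$. Select any $r$ columns whose convex hull with the origin is within $2\epsilon$ of every data point; the noisy copies of the columns of $W$ qualify. Then \eqref{sep} gives $\max_kH(j,k)\ge1-4\epsilon/\alpha_+(W)$ for each $j$, where $k$ ranges over the selected columns.

\subsection{Key Lemma}

The score $\Phi_C$ is convex, vanishes on $C$, and decreases when $C$ grows. All our lower bounds use the optimality conditions of the projection.

\begin{lemma}\label{key}
Let $f$ be admissible, let $x\notin C$, and let $z=x-c^*$ with $c^*\in C$ and $f(z)=\Phi_C(x)$. There is a subgradient $g$ of $f$ at $z$ such that $g^Tc^*=\max_{c\in C}g^Tc\ge0$. Moreover:
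\begin{enumerate}
\item[(a)] $g^Tz\ge f(z)>0$, and $f(z')\le f(z)$ implies $g^Tz'\le g^Tz$.
\item[(b)] $\Phi_C(x')\le\Phi_C(x)$ implies $g^Tx'\le g^Tx$.
\item[(c)] Adding to $C$ a point $x'$ with $g^Tx'\le g^Tc^*$ does not change the score of $x$.
\item[(d)] If $f\in\mathcal F_\chi$, then $g^Tz\ge\|g\|\,\|z\|/\sqrt\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The existence of $g$ is the first-order optimality condition for $c^*$. The inequality $f(z')\ge f(z)+g^T(z'-z)$ gives (a), whose first part is the case $z'=0$. It also gives
\[
f(x'-c)\ge f(z)+g^T(x'-x)\qquad\text{whenever } g^Tc\le g^Tc^*,
\]
which proves (b) and (c). For (d), apply (a) to $z'=\chi^{-1/2}\|z\|\,g/\|g\|$, for which $f(z')\le\frac\mu2\|z\|^2\le f(z)$.
\end{proof}

When $x$ is the point extracted at some step, we call $z$ and $g$ the \emph{residual} and the \emph{gradient} of that step.

\section{Failure under Arbitrarily Small Noise}\label{sec:zero}

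The example in~\cite{G} has an edge parallel to the segment onto which SNPA projects. We show that such an edge cannot be avoided unless some projection is very oblique. The results of this section hold for any tie-breaking rule.

\subsection{Flat Arcs}

Take a segment of length $7$ in the plane, with endpoint $a$, unit direction $\tau$ and unit normal $\nu$. For $\eta>0$, the \emph{arc} on this segment consists of the eight points
\[
a_j=a+j\tau+\eta\,j(7-j)\,\nu,\qquad j=0,\dots,7.
\]
We use two settings.
\begin{itemize}
\item[(A)] We identify the plane with $\{x\in\mathbb R^3:x(3)=1\}$. The columns of $W$ are the points of one arc, or of the five arcs on the sides of a regular pentagon with outward normals.
\item[(B)] We work in $\mathbb R^2$. The columns of $W$ are the $20$ nonzero points of the arcs on the sides of an equilateral triangle with outward normals. One corner of the triangle is the origin, which we regard as extracted from the start.
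\end{itemize}
In this section, $\mathcal O(\eta)$ hides absolute constants. For the two polygons, $\eta$ is smaller than an absolute constant.

The data follow the `Middle Points' experiment of~\cite{GV,G}. Let $\bar w$ be the mean of the columns of $W$, and let $\delta>0$. The matrix $\tilde M_\delta$ consists of the columns of $W$ and the points
\[
\tfrac12(w+w')+\delta\left(\tfrac12(w+w')-\bar w\right)
\]
for all columns $w,w'$ that are consecutive on an arc. Its noise level tends to zero with $\delta$.

We say that SNPA \emph{fails} if it does not extract all columns of $W$. In that case it does not identify $W$. For small $\eta$ and $\delta$, some column of $W$ is then also at distance at least $1/3$ from every extracted column.

\begin{lemma}\label{arc}
Let $f$ be admissible, and suppose that SNPA does not fail on $\tilde M_\delta$. Then each arc has a point $a_j$ with $1\le j\le6$ that is extracted at a step whose residual $z$ and positively rescaled gradient $g$ satisfy
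\[
g^T\nu=1,\qquad |g^T\tau|\le7\eta,\qquad g^Ta_j>0,\qquad g^Tz\le49\eta,\qquad z=a_j-ta_i
\]
for some $i\ne j$ and $t\in[0,1]$. In setting (B), $t=1$.
\end{lemma}

\begin{proof}
Call a step \emph{late} if it extracts a point $a_j$ with $1\le j\le6$ after some other point of the arc. Consider a late step. By Lemma~\ref{key}, $g^Ta_j>0$, and $a_j$ maximizes $g^Tx$ over the columns of $\tilde M_\delta$.

The form $g^Tx$ is not constant on the columns of $W$. In (A), a previously extracted column has a smaller value. In (B), the columns are not collinear. Hence $g^T\bar w<g^Ta_j$. If a column adjacent to $a_j$ on the arc had the same value as $a_j$, their perturbed middle point would have a larger value. Therefore $g^Ta_{j\pm1}<g^Ta_j$, and this also holds if that neighbor is the origin.

Taking a second difference gives $g^T\nu>0$. We rescale $g$ so that $g^T\nu=1$. Then
\[
g^Ta_i=\text{const}-\eta(i-s)^2,\qquad\text{where } 2s=7+g^T\tau/\eta\ \text{ and }\ |s-j|<\tfrac12 .
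\]
So $|g^T\tau|\le7\eta$, and the values on the arc differ by at most $49\eta$. As $C$ contains a point of the arc, $g^Tz\le49\eta$.

In the two polygons, the points of the other arcs that are not on this arc lie at least $\frac12$ below its segment. For small $\eta$, they have smaller values than all the $a_i$. Hence the projection of $a_j$ is a convex combination of the extracted points of this arc with the largest value and, in (A), the origin. If there is only one such point $a_i$, we are done.

Otherwise there are two, $a_i$ and $a_{i'}$. No point between them has been extracted, and $s=(i+i')/2$. Since $|s-j|<\frac12$, we get $j=(i+i')/2$. So this step bisects a gap between consecutive extracted points.

Suppose that every late step is such a bisection, and let $a_{j_0}$ be the first extracted point of the arc. If there are indices strictly between $0$ and $j_0$, the first of them to be extracted must be $j_0/2$. The same argument applies to both halves, and so on. Hence $j_0\in\{0,1,2,4\}$. Likewise $7-j_0\in\{0,1,2,4\}$, which is impossible.
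\end{proof}

The bisection above is the chord rule of the sandwich algorithm for convex functions~\cite{R}.

\subsection{Well-Conditioned Functions}

\begin{theorem}\label{thzero}
Let $\kappa\ge800$ and $\eta=8/\kappa$, and let $W\in\mathbb R_+^{3\times8}$ have columns
\[
w_j=(j,\ \eta j(7-j),\ 1)^T,\qquad j=0,\dots,7.
\]
Then $\kappa_+(W)\le\kappa$, and SNPA fails on $\tilde M_\delta$ for every $\delta>0$ and every $f\in\mathcal F_\chi$ with $\chi\le10^{-7}\kappa^2$.
\end{theorem}

\begin{proof}
The vector $v=(\eta(2j-7),\,1,\,\eta(1-j^2))^T$ satisfies $v^Tw_i=\eta(1-(i-j)^2)$ and $\|v\|\le1.12$. Since $K(W)=\sqrt{50}$, we have $\kappa_+(W)\le8/\eta=\kappa$.

Suppose that SNPA does not fail, and take $z=w_j-tw_i$ and $g$ from Lemma~\ref{arc}. The first and third coordinates give $\|z\|\ge|j-i|/\sqrt{1+i^2}\ge1/\sqrt{50}$, and $\|g\|\ge1$. By Lemma~\ref{key}(d), $49\eta\ge1/\sqrt{50\chi}$. Hence $\chi\ge\kappa^2/(64\cdot50\cdot49^2)>10^{-7}\kappa^2$.
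\end{proof}

This proves Theorem~\ref{main}(i).

\subsection{Norms, Preconditioners and Arbitrary Functions}

Running SNPA with $f$ on $Q\tilde M$, for an invertible $Q$, amounts to running it with $x\mapsto f(Qx)$ on $\tilde M$. So part (a) of the next theorem covers every power $\|\cdot\|_*^p$ of a norm with $p\ge1$, combined with any linear preconditioner, even one computed from the data.

\begin{theorem}\label{thall}
There are fixed matrices with the following properties, for every $\delta>0$.
\begin{enumerate}
\item[(a)] A $3$-by-$35$ matrix with $\alpha_+(W)>0$ such that SNPA fails on $\tilde M_\delta$ for every admissible $f$ with $f(-x)=f(x)$.
\item[(b)] Three $3$-by-$8$ matrices with $\alpha_+(W)>0$ such that, for every admissible $f$, SNPA fails on $\tilde M_\delta$ for at least one of them.
\item[(c)] A $2$-by-$20$ matrix with $\alpha(W)>0$ such that SNPA fails on $\tilde M_\delta$ for every admissible $f$.
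\end{enumerate}
\end{theorem}

\begin{proof}
For small $\eta$, the points used in each matrix are in strictly convex position, which gives the claims on $\alpha_+$ and $\alpha$. In each case, suppose that SNPA does not fail. Lemma~\ref{arc} gives one pair $(g_k,z_k)$ per arc, with $\|z_k\|$ between two positive absolute constants. Number the arcs so that $f(z_1)\ge f(z_2)\ge\cdots$, and let $\nu_k\in\mathbb R^2$ be their normals. The first two coordinates of $g_k$ are $\nu_k+\mathcal O(\eta)$, and Lemma~\ref{key}(a) gives
\begin{equation}\label{cross}
g_i^Tz_k\le49\eta\qquad\text{for } i\le k .
\end{equation}
We derive a contradiction for small $\eta$.

\emph{(a)} Take the pentagon, centered at $(0,0,1)$, with inradius $\rho$. Since $f$ is even, \eqref{cross} also holds for $-z_k$. The vectors $\nu_1,\nu_2$ are linearly independent, so the second singular value of $[g_1,g_2]$ is bounded below by an absolute constant. Hence $z_3,z_4,z_5$ are within $\mathcal O(\eta)$ of the line orthogonal to $g_1$ and $g_2$. Let $z^*$ be a unit vector on this line.

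The vector $\ell_k=(\nu_k,-\rho)$ is orthogonal to side $k$, so $\ell_k^Tz_k=\mathcal O(\eta)$. Therefore $\ell_k^Tz^*=\mathcal O(\eta)$ for $k=3,4,5$. But these three vectors $\ell_k$ are linearly independent, since three points on a circle are not collinear. This contradicts $\|z^*\|=1$.

\emph{(b)} Take an equilateral triangle centered at $(0,0,1)$, with inradius $\rho$. Put an arc on each side with the \emph{inward} normal, and let each arc be one matrix. Side $i$ lies on the line $\nu_i^Tx=-\rho$. So $g_i^Ta_j>0$ shows that the third coordinate of $g_i$ is at least $\rho-\mathcal O(\eta)$.

Write $z_3=(x,s)$, where $s=1-t\in[0,1]$. By \eqref{cross}, $\nu_i^Tx+\rho s\le\mathcal O(\eta)$ for $i=1,2,3$. Summing and using $\nu_1+\nu_2+\nu_3=0$ gives $s=\mathcal O(\eta)$. Since the $\nu_i$ positively span the plane, $x=\mathcal O(\eta)$ as well. This contradicts the lower bound on $\|z_3\|$.

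\emph{(c)} In setting (B), \eqref{cross} gives $\nu_i^Tz_3\le\mathcal O(\eta)$ for $i=1,2,3$. Again $z_3=\mathcal O(\eta)$, a contradiction.
\end{proof}

By Theorem~\ref{thG}, the matrix in (c) has $\beta_f(W)=0$ for every $f$ allowed in~\cite{G}. By (b), a random $f$ drawn independently of $W$ fails with probability at least $1/3$ on one of three fixed inputs.

\begin{remark}\label{rem:nonneg}
A fixed invertible matrix maps all examples of setting (A) to positive matrices whose columns sum to one. This only changes the constants in Theorem~\ref{thzero} and in the size of the error. A rotation makes the example of setting (B) nonnegative.

The examples also constrain nearby matrices. If $\|W'-W\|_{1,2}\le\epsilon$, then $\tilde M_\delta$ is a near-separable matrix for $W'$ with noise level $\epsilon+\mathcal O(\delta)$. After appending zero rows, $W'$ can be chosen with full column rank.
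\end{remark}

\section{A Function that Tolerates Noise of Order $\kappa^{-3/2}$}\label{sec:upper}

We now give a function under which a column of $W$ cannot be usefully projected onto the others. It is built from $W$, so it shows what SNPA can achieve and is not a practical method.

\begin{theorem}\label{thupper}
Let $\kappa=\kappa_+(W)<\infty$. There is an $f\in\mathcal F_\chi$ with $\chi=1+10^4\kappa^2$ such that:
\begin{enumerate}
\item[(a)] The projection of $w_j$ onto the convex hull of the origin and any other columns of $W$ is the origin.
\item[(b)] If $0<\epsilon\le K(W)\,\kappa^{-3/2}/500$, then SNPA identifies $W$, with error at most $11\kappa\epsilon$ on each column.
\end{enumerate}
\end{theorem}

\begin{proof}
Scale $W$ so that $K(W)=1$, and take vectors $v_j$ as in \eqref{sep} with $\|v_j\|\le\kappa$.

\emph{Construction.} Let $\mu=1/100$ and $\Lambda=100\kappa^2$. Define
\[
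u_j=v_j-\mu w_j,\qquad b_j=\frac12-\frac\mu2\|w_j\|^2-\frac{\|u_j\|^2}{2\Lambda}.
\]
Then $\|u_j\|^2\le\|v_j\|^2-2\mu+\mu^2\le\kappa^2$ and $b_j\in[0.49,0.5]$. Let
\[
F(y)=\max\Big(0,\ \max_j\,(u_j^Ty-b_j)\Big),\qquad
f(x)=\frac\mu2\|x\|^2+\min_y\Big(F(y)+\frac\Lambda2\|x-y\|^2\Big).
\]
The second term of $f$ is the Moreau envelope of $F$~\cite{M}. It is convex and $\kappa$-Lipschitz, lies between $0$ and $F$, and has a $\Lambda$-Lipschitz gradient. So $f\in\mathcal F_\chi$, and $f$ is $2\kappa$-Lipschitz on the ball of radius $4$.

Replacing $F$ by its $j$th affine piece in the definition of $f$ gives the function
\[
q_j(x)=v_j^Tx-\tfrac12+\tfrac\mu2\|x-w_j\|^2 .
\]
We will use three properties.
\begin{itemize}
\item[(F1)] $f\ge q_j$ for all $j$.
\item[(F2)] If $\|x\|\le2$, $v_j^Tx\ge0.6$, and $v_i^Tx\le0.4$ for all $i\ne j$, then $f(x)=q_j(x)$.
\item[(F3)] If $\|x\|\le2$, then $f(x)\le0.05+\max(0,\ \max_jv_j^Tx-\frac12)$.
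\end{itemize}
Property (F1) is immediate. For (F2), the minimizer in the definition of $q_j$ is $y=x-u_j/\Lambda$. We have $|u_i^Ty-v_i^Tx|\le0.03$ for all $i$, so the $j$th piece attains $F(y)$. Property (F3) follows from $f(x)\le\frac\mu2\|x\|^2+F(x)$.

\emph{Proof of (a).} By (F2), $f(w_j)=\frac12$. If $c$ is a nonzero nonnegative combination of the other columns, then (F1) gives $f(w_j-c)\ge\frac12+\frac\mu2\|c\|^2>\frac12$.

\emph{Proof of (b).} Let $\delta=5\kappa\epsilon$, so that $\kappa\delta^2\le10^{-4}$ and $\delta\le0.01$. We show by induction that the extracted columns can be labeled $\tilde b_i=Wh_i+n_i$, for $i$ in a set $\mathcal I$ of distinct indices, so that
\begin{equation}\label{ind}
h_i(i)\ge1-\delta\qquad\text{and}\qquad v_i^T\tilde b_i\ge0.9 .
\end{equation}
The first inequality implies $\|\tilde b_i-w_i\|\le2\delta+\epsilon\le11\kappa\epsilon\le3\delta$. It also implies $v_l^T\tilde b_i\le\delta+\kappa\epsilon\le2\delta$ for $l\ne i$.

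Suppose that \eqref{ind} holds and $|\mathcal I|<r$. The current score $\Phi$ is $2\kappa$-Lipschitz on the ball of radius $2$. By (F1), $\Phi(w_j)\ge\frac12-2\delta$ for $j\notin\mathcal I$. Hence
\[
\Phi^*=\max_j\Phi(w_j)\ge\tfrac12-2\delta\ge0.48 .
\]
For $i\in\mathcal I$, let $t=10\delta$ and $x=w_i-t\tilde b_i=(1-t)w_i+t(w_i-\tilde b_i)$. The last term changes each $v_l^Tx$ by at most $30\kappa\delta^2\le0.003$. So (F2) applies, and
\begin{equation}\label{drop}
\Phi(w_i)\le f(x)=\tfrac12-t\,v_i^T\tilde b_i+\tfrac\mu2t^2\|\tilde b_i\|^2\le\tfrac12-8\delta .
\end{equation}

Let $\tilde m=Wh+n$ be the next extracted column. Comparing it with the noisy copies of the columns of $W$ gives $\Phi(\tilde m)\ge\Phi^*-2\kappa\epsilon$ and $\Phi(Wh)\ge\Phi^*-0.8\delta$.

By (F3), $\Phi(Wh')\le f(Wh')\le0.05$ for every $h'\in\Delta$ whose entries are at most $\frac12$. Therefore $h(j)=1-\theta>\frac12$ for some $j$. We can write $Wh=(1-2\theta)w_j+2\theta\,Wh'$ with such an $h'$. By convexity of $\Phi$,
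\[
(1-2\theta)\big(\Phi^*-\Phi(w_j)\big)+2\theta(\Phi^*-0.05)\le0.8\delta .
\]
Both terms are nonnegative. The second gives $\theta\le\delta$. The first then gives $\Phi(w_j)\ge\Phi^*-\delta\ge\frac12-3\delta$, so $j\notin\mathcal I$ by \eqref{drop}.

Finally, $f(\tilde m)\ge\Phi(\tilde m)\ge0.47$, so (F3) gives $\max_lv_l^T\tilde m\ge0.92$. Since $v_l^T\tilde m\le2\delta$ for $l\ne j$, the maximum is attained at $l=j$. This proves \eqref{ind} for the new column.
\end{proof}

This proves the lower estimate in Theorem~\ref{main}(ii).

\begin{remark}
By (a) and the definition of $\beta_f$ in~\cite{G}, our function has
\[
\beta_f(W)=\min\Big(\min_j\|w_j\|,\ \tfrac1{\sqrt2}\min_{i\ne j}\|w_i-w_j\|\Big).
\]
No function gives more than the second term, because the definition of $\beta_f$ includes the projection onto the origin alone. So whenever the second term is the smaller one, our function maximizes $\beta_f(W)$.
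\end{remark}

\section{Optimality of the Exponent $3/2$}\label{sec:lower}

In \eqref{drop}, an extracted column with impurity $\delta$ could only be used with a weight of order $1/(\kappa\delta)$. Once this weight is much smaller than $\delta$, extracting one copy of a column hardly lowers the score of the other copies. This happens for $\delta\approx\kappa^{-1/2}$, that is, for $\epsilon\approx\delta/\kappa\approx\kappa^{-3/2}$. We now show that every function has this limitation.

\begin{theorem}\label{thlower}
For every integer $d\ge10^5$ and every $\chi\ge1$, there is a matrix $W$ with $K(W)=1$ and $\kappa_+(W)\le4d$ such that $\epsilon^*(W,f)\le80\,d^{-3/2}$ for all $f\in\mathcal F_\chi$.
\end{theorem}

Taking $d=\lfloor\kappa/4\rfloor$ completes the proof of Theorem~\ref{main}.

The proof first builds a run of SNPA that contains a long stretch of steps with almost equal scores. We then take a column of $W$ extracted in this stretch and add impure copies of it to the data. The earlier steps are not disturbed, and SNPA extracts two of the copies.

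Throughout, $B$ is a large integer. The notations $\mathcal O(\cdot)$ and $o(1)$ refer to $B\to\infty$ with $d$ and $\chi$ fixed. They are uniform in $f$, so $B$ can be chosen before $f$.

\subsection{The Matrix}

Let $R=B^{2B+2}+B+2$. Let $e_1,\dots,e_d,\xi_1,\dots,\xi_{dR}$ be the standard basis of $\mathbb R^{d+dR}$, and let $p=\frac1d\sum_le_l$. Give each index $i\le dR$ a label $\ell(i)\in\{1,\dots,d\}$, using each label $R$ times. The columns of $W$ are the \emph{sharp} columns $e_l$ and the \emph{flat} columns
\[
a_i=p+\frac2d\,\xi_i,\qquad b_i=p-\frac3d\,(e_{\ell(i)}-p)+\frac1d\,\xi_i .
\]
The flat columns form $d+1$ \emph{classes}: the $a_i$, and the $b_i$ with a given label. We have $K(W)=1$, and $\|w-p\|\le4/d$ for flat $w$. Let $P=\{Wh:h\in\Delta\}$.

Every column satisfies $p^Tw=1/d$. Let $\lambda=2-3/d$. Then $e_l^Tb_i=-\lambda/d$ if $l=\ell(i)$, and $0<e_l^Tb_i\le2/d$ otherwise. To the columns $e_l$, $a_i$ and $b_i$ we associate, respectively, the vectors
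\[
v=e_l-2p,\qquad v=\xi_i-p,\qquad v=\tfrac12\xi_i-e_{\ell(i)}-\lambda p .
\]
In each case $\|v\|\le2$ and $v^Tp\ge-3/d$. The form $v^Tx$ is at least $1/(2d)$ on the associated column and nonpositive on all the others. Hence $\kappa_+(W)\le4d$.

Let $\delta=10/\sqrt d\le1/28$. For a flat column $w$ and $1\le l\le d$, define
\[
y(w)=w-2\delta(w-p),\qquad x(w,l)=(1-\delta)w+\delta e_l .
\]
We call $y(w)$ a \emph{low point} and $x(w,l)$ a \emph{high point}. The \emph{type} of $x(w,l)$ is the pair formed by the class of $w$ and $l$. All these points lie in $P$. The low point is a copy of $w$ with noise at most $8\delta/d=80\,d^{-3/2}$.

\subsection{A Reference Run}

Fix $f\in\mathcal F_\chi$, scaled so that $\mu=1$. On the relevant bounded sets, all gradients and all Lipschitz constants of scores are $\mathcal O(1)$. We apply the selection rule of SNPA to a shrinking set of \emph{candidates}.

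\begin{itemize}
\item In \emph{phase 1}, the candidates are the columns of $W$ and all low and high points. We always select a column of $W$. The tie rule allows this, because the score and $f$ are convex and all candidates lie in $P$. The phase ends as soon as $B+1$ columns $b_i$ of every label have been selected. At least $B^{2B+2}+1$ flat columns are then still unselected.
\item \emph{Phase 2} has $B^{2B+2}$ steps. The candidates are the sharp columns, the low points, and the high points whose type has been selected fewer than $B$ times.
\end{itemize}

The scores of the selected points are nonincreasing and at most $\chi/2$. They are also at least $\phi_0=1/(128d^2)$. Indeed, at each step there is a flat column $w$ that has not been selected and none of whose low or high points has been selected. Its vector $v$ is nonpositive on the current hull, while $v^Ty(w)\ge(1-14\delta)/(2d)\ge1/(4d)$. So $y(w)$ is at distance at least $1/(8d)$ from the hull. In particular, no point is selected twice.

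Let $\tilde M_0$ consist of the sharp columns, all low points, and all selected points. It satisfies Assumption~\ref{ass} with $\epsilon=80\,d^{-3/2}$. At each step, every column of $\tilde M_0$ has either been selected already or is a candidate. So the reference run is a possible beginning of SNPA on $\tilde M_0$, and it has fewer than $r$ steps.

For step $k$ of phase 2, we write $C_k$ for the hull before the step, $x_k$ for the selected point, $\phi_k$ for its score, and $g_k$ for the gradient.

\subsection{Key Lemmas}

The first lemma shows that, in phase 2, no residual can point far in a direction $-e_l$.

\begin{lemma}\label{wall}
For large $B$ and each $l$, there are a vector $u_l$ with $\|u_l\|=\mathcal O(1)$ and an affine function $\psi_l(x)=\text{\rm const}-u_l^Tx$ such that
\[
\psi_l\ge0\ \text{ on }P,\qquad \psi_l(p)\le6/d,\qquad \psi_l(e_l)\ge1 .
\]
Moreover, $f(z')\le\phi_k$ for some step $k$ of phase 2 implies $u_l^Tz'\le6/d$.
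\end{lemma}

\begin{proof}
Consider the last step of phase 1 that selects a column $b_i$ with label $l$. Let $z$ and $g$ be its residual and gradient, and let $D=g^T(p-e_l)$. By Lemma~\ref{key}, $b_i$ maximizes $g^Tx$ over $P$. The inequality $g^Ta_i\le g^Tb_i$ reads $g^T\xi_i\le3D$. Hence $g^T(b_i-p)\le6D/d$.

The hull contains the mean of $B$ earlier columns of the same class. This mean equals $b_i-\frac1d\xi_i+\mathcal O(B^{-1/2})$, since a mean of $B$ orthonormal vectors has norm $B^{-1/2}$. Thus
\[
\phi_0\le g^Tz\le3D/d+o(1).
\]
For large $B$, this gives $D\ge d\phi_0/6$ and $g^Tz\le6D/d$. Take $u_l=g/D$ and $\psi_l(x)=u_l^T(b_i-x)$, so that $\psi_l(e_l)=\psi_l(p)+1$. The last claim follows from Lemma~\ref{key}(a) and $\phi_k\le f(z)$.
\end{proof}

By the pigeonhole principle, there is a $T\in\{B^2,B^4,\dots,B^{2B}\}$ with
\begin{equation}\label{stretch}
\phi_T-\phi_{B^2T}\le\chi/B .
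\end{equation}
Let $\Pi$ be the orthogonal projector onto the span of $g_1,\dots,g_T,u_1,\dots,u_d$. Since $\sum_i\|\Pi\xi_i\|^2\le T+d$, at most $B(T+d)$ indices $i$ have $\|\Pi\xi_i\|^2>1/B$.

Among the steps $k$ with $T<k\le B^2T$, discard those that select
\begin{itemize}
\item a sharp column (at most $d$ steps),
\item a high point (at most $Bd(d+1)$ steps),
\item one of the first $B$ low points of a class (at most $B(d+1)$ steps), or
\item the low point of some $a_i$ or $b_i$ with $\|\Pi\xi_i\|^2>1/B$ (at most $2B(T+d)$ steps).
\end{itemize}
For large $B$, some step $k^*$ remains. It selects $y(w)$ for a flat column $w$, which we now fix. Write $w=q+\theta\xi$, where $\xi$ is its vector $\xi_i$, $\theta\in\{1/d,2/d\}$, and $q$ is either $p$ or $p-\frac3d(e_\ell-p)$. We have $\|\Pi\xi\|\le B^{-1/2}$.

We define $d$ new columns. Let $\zeta=B^{-1/4}$. If the type of $x(w,l)$ has been selected $B$ times before step $T$, let $c_l$ be the mean of these $B$ points, and set
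\[
\tilde x_l=(1-\zeta)\big(c_l+(1-\delta)\theta\,(I-\Pi)\xi\big).
\]
Otherwise, set $\tilde x_l=(1-\zeta)\,x(w,l)$. In the first case, $c_l=x(w,l)-(1-\delta)\theta\xi+\mathcal O(B^{-1/2})$. So in both cases
\begin{equation}\label{close}
\tilde x_l=(1-\zeta)\,x(w,l)+\mathcal O(B^{-1/2}).
\end{equation}

\begin{lemma}\label{invisible}
For large $B$, consider a step of phase 1, or a step $k\le T$ of phase 2.
\begin{enumerate}
\item[(a)] If $x(w,l)$ is a candidate, then $\tilde x_l$ has a strictly smaller score than the selected point.
\item[(b)] Otherwise, adding $\tilde x_l$ to the hull does not change the score of the selected point.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\phi\ge\phi_0$ be the score of the selected point. The score is convex and vanishes at the origin. So by \eqref{close}, the score of $\tilde x_l$ is at most $(1-\zeta)\phi+\mathcal O(B^{-1/2})<\phi$.

(b) Here we are in phase 2 and $c_l\in C_k$. Since $g_k^T(I-\Pi)=0$, we have $g_k^T\tilde x_l=g_k^T\big((1-\zeta)c_l\big)$, and $(1-\zeta)c_l\in C_k$. Lemma~\ref{key}(c) applies.
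\end{proof}

\begin{lemma}\label{second}
For large $B$ and any $l$, some $\tilde x_{l'}$ has score larger than $\phi_T$ with respect to $\conv(C_T\cup\{\tilde x_l\})$.
\end{lemma}

\begin{proof}
Suppose not. By convexity, the mean of the $\tilde x_{l'}$ has score at most $\phi_T$. By \eqref{close}, this mean is $\bar x+o(1)$, where
\[
\bar x=(1-\delta)w+\delta p=y(w)+\delta(w-p).
\]
So there are $t\in[0,1]$, $c\in C_T$ and a vector
\[
z'=\bar x-t\,x(w,l)-(1-t)c+o(1)\qquad\text{with }f(z')\le\phi_T .
\]

\emph{The weight $t$ is small.} We have $u_l^T\xi=u_l^T\Pi\xi=o(1)$, and $u_l^T(e_\ell-p)\le\psi_l(p)\le6/d$ for every $\ell$. So $\psi_l(w)$, and hence $\psi_l(\bar x)$, is at most $6/d+18/d^2+o(1)$. Moreover $\psi_l(x(w,l))\ge\delta$ and $\psi_l(c)\ge0$. Lemma~\ref{wall} gives
\[
\frac6d\ \ge\ u_l^Tz'=-\psi_l(\bar x)+t\,\psi_l(x(w,l))+(1-t)\psi_l(c)+o(1)\ \ge\ t\delta-\frac6d-\frac{18}{d^2}-o(1).
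\]
Therefore $t\le15/(d\delta)=0.15\,\delta$.

\emph{Comparison with step $k^*$.} Let $z$ and $g$ be the residual and gradient of step $k^*$. Put $\gamma=g^Tz\ge\phi_0$ and $G=g^T(w-p)$.

The sharp columns are candidates, so Lemma~\ref{key}(b) gives $g^T(e_\ell-p)\le(1-2\delta)G$ for all $\ell$. Averaging over $\ell$ shows that $G\ge0$. Hence $g^T(e_\ell-p)\le G$ for all $\ell$, and
\[
\theta\,g^T\xi=G-g^T(q-p)\le2G .
\]
The hull $C_{k^*}$ contains the mean of $B$ earlier low points of the class of $w$. This mean is $y(w)-(1-2\delta)\theta\xi+o(1)$. Thus $\gamma\le2G+o(1)$. For large $B$, we get $G\ge\phi_0/3$ and $\gamma\le3G$.

Since $c\in C_{k^*}$, we have $g^Tc\le g^Ty(w)-\gamma$. Hence $g^T(\bar x-c)\ge\gamma+\delta G$. Using $x(w,l)=\bar x+\delta(e_l-p)$, we obtain
\begin{align*}
g^T(z'-z)&\ge(1-t)(\gamma+\delta G)-t\delta G-\gamma-o(1)\\
&\ge(\delta-4t)G-o(1)\ \ge\ 0.4\,\delta G-o(1).
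\end{align*}
By convexity of $f$ and \eqref{stretch},
\[
f(z')\ \ge\ \phi_{k^*}+0.4\,\delta\phi_0/3-o(1)\ >\ \phi_T
\]
for large $B$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thlower}}

Let $\tilde M=[\tilde M_0,\tilde x_1,\dots,\tilde x_d]$. By \eqref{close}, $\tilde x_l$ is $(1-\delta)w+\delta e_l$ plus noise $o(1)$. So for large $B$, the matrix $\tilde M$ satisfies Assumption~\ref{ass} with $\epsilon=80\,d^{-3/2}$.

We run SNPA on $\tilde M$, breaking the remaining ties in favor of the reference run. Consider a step of the reference run, no later than step $T$ of phase 2. Suppose that SNPA has so far extracted the reference points preceding this step and at most one column $\tilde x_l$, for which $x(w,l)$ is no longer a candidate. This holds at the start.

By Lemma~\ref{invisible}(b), the next reference point has the same score as in the reference run. The scores of all other points can only be lower than in that run. So SNPA extracts either the next reference point or a new column $\tilde x_{l'}$. In the latter case, $x(w,l')$ is no longer a candidate, by Lemma~\ref{invisible}(a). Thus our supposition remains true until two of the new columns have been extracted.

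By Lemma~\ref{second}, SNPA cannot extract $x_T$ before that happens. Hence it extracts two of the new columns within its $r$ steps. Both have weight $1-\delta>\frac12$ on the same column $w$. The other $r-2$ extracted columns cannot account for the other $r-1$ columns of $W$, so SNPA does not identify $W$. \qed

\begin{remark}\label{rem:purity}
The linear map $x\mapsto x+2d\,(p^Tx)\,p$ has condition number $3$ and makes $W$ nonnegative. So Theorem~\ref{thlower} holds for nonnegative matrices, with other constants.

The theorem has two limitations. First, the size of $W$ grows with $\chi$. This is enough to rule out any better guarantee that, like Theorem~\ref{thG}, does not depend on $m$ or $r$. Second, it concerns the purity of the extracted columns. The flat columns are within $8/d$ of one another, so missing one of them need not cause a large Euclidean error. Neither limitation applies to the results of Section~\ref{sec:zero}.
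\end{remark}

\section{Conclusion and Further Research}

In this paper, we have determined, up to constant factors, how much the choice of $f$ can improve the worst-case noise tolerance of SNPA. There is none unless $L/\mu$ is at least of order $\kappa^2$, and beyond that point it is $\Theta(\kappa^{-3/2})$. Norms, linear preconditioners and functions chosen independently of $W$ can all fail under arbitrarily small noise. A method that is robust whenever $\alpha(W)>0$ must therefore change more in SNPA than its function $f$.

Three questions remain open. Is the exponent still $3/2$ if one only asks for Euclidean error $\mathcal O(\kappa\epsilon)$? How does the best tolerance depend on $r$ when $r$ is small? Do our lower bounds persist under the post-processing described in \cite[Section~3.6]{G}, which we have not analyzed?

\end{document}
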